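# Error-Driven Learning of Linear Beam-Search Heuristics Below the Perceptron Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a linear heuristic for beam search from search errors. Xu, Fern and Yoon showed that their algorithm LaSO\* converges when the training set has beam margin $(b',\delta_1,\delta_2)$ and the beam width satisfies $b>(1+\delta_2/\delta_1)b'$. We describe a randomized learner that converges with probability one for every $b>b'$, whatever the value of $\delta_2$. Like LaSO\*, it searches with one weight vector at a time, changes it only after an error, and takes polynomial time per update. With feature radius $R$, $\rho=R/\delta_1$ and $p=b'/b$, it makes $\tilde O(\rho^2)\,(1-p)^{-O(p\rho^2)}$ mistakes in expectation. Where the LaSO\* bound applies, it never exceeds twice that bound. When $\delta_2$ and the number of features are unrestricted, we prove that the exponent is optimal among such error-driven learners, up to a constant factor. We also show that, as $R$ grows with the widths and margins fixed and $b'\ge1$, the LaSO\* threshold is exactly where the dimension-free mistake bound of these learners turns from quadratic to exponential.

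## 1 Introduction

Beam search saves time and memory by discarding all but a few nodes at each depth, so its success depends on the heuristic that ranks them. Discriminative methods tune this heuristic by running the search on solved problems and correcting the weights whenever the known solution is discarded [Daumé III and Marcu, 2005]. In planning, a problem usually has many good solutions, and even an excellent heuristic may prefer some of them to the one given for training.

The beam margin of [Xu *et al.*, 2007] models this situation. At each depth, some heuristic prefers the target node by $\delta_1$ to all but $b'$ competitors, and the exceptions beat the target by at most $\delta_2$. That heuristic solves the training problems at any width $b>b'$. Their algorithm LaSO\*, however, is guaranteed to converge only when $b>(1+\delta_2/\delta_1)b'$, and its mistake bound diverges at this threshold. A few very attractive alternative solutions can therefore demand a far wider beam for learning than for search.

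In this paper we determine the cost of closing this gap for learners that, like LaSO\*, use a single linear heuristic and learn only from search errors. There are three main contributions.

1. We give a randomized algorithm, LaSO-F, that converges for every $b>b'$. Its expected mistake bound does not involve $\delta_2$, and it keeps the LaSO\* guarantee up to a factor of two.
2. We prove a lower bound for all such learners, with no computational assumption. For $b'\ge1$ and sufficiently large $\delta_2$, it matches the upper bound up to a constant factor in the exponent.
3. We show that the LaSO\* threshold is a phase transition. Fix $b>b'\ge1$, $\delta_1$ and $\delta_2$, and let the feature radius $R$ grow. The optimal expected number of mistakes is $\Theta(R^2)$ above the threshold, at least $2^{\Omega(R)}$ at it, and $2^{\Theta(R^2)}$ below it.

As in the original theorem, the upper bounds do not depend on the number of features, and the lower bounds allow that number to grow.

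We begin with the problem setup and earlier guarantees. We then describe LaSO-F, analyze its convergence, prove the lower bounds, and close with open questions.

## 2 Learning Heuristics from Search Errors

**Beam Search.** Each search node $n$ has a feature vector $F(n)\in\mathbb R^m$, and a weight vector $w$ gives it the heuristic value $w\cdot F(n)$. Breadth-first beam search of width $b$ expands the current beam and keeps the $b$ children of lowest value. Ties are broken by a fixed order on nodes.

A training set is a finite list of search problems, each with a target path. Let $n^*_{ij}$ be the target node of problem $i$ at depth $j$, and let $D_{ij}$ be the set of other nodes at that depth. The *radius* $R$ bounds $\|F(n)-F(n^*_{ij})\|$ for all $i,j$ and $n\in D_{ij}$.

**Definition 1 (Beam Margin [Xu *et al.*, 2007]).** *A training set has beam margin $(b',\delta_1,\delta_2)$ if there is a unit vector $u$ such that, for every $i,j$, the quantity $u\cdot(F(n)-F(n^*_{ij}))$ is at least $-\delta_2$ for all $n\in D_{ij}$, and at least $\delta_1$ for all but at most $b'$ of them.*

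We assume $0<\delta_1\le R$, $\delta_2\ge0$ and $b>b'$. The last condition is necessary, since otherwise the beam can be filled by nodes with the same features as the target. Throughout, we write

$$\rho=\frac R{\delta_1},\qquad p=\frac{b'}b,\qquad \gamma=(1-p)\delta_1-p\,\delta_2,\qquad G=p\rho^2\ln\frac1{1-p}.$$

The condition $b>(1+\delta_2/\delta_1)b'$ is equivalent to $\gamma>0$. We always have $G\ge p^2\rho^2$, and $G\le2p^2\rho^2$ when $p\le3/4$.

**Error-Driven Learners.** Training cycles through the problems, running beam search with the current weights. A *mistake* occurs when the target node is left off the beam. The learner then chooses new weights, and search resumes from the target node alone. Training stops after a pass with no mistake, so the final weights solve every training problem.

A learner is *error-driven* if its weights change only at mistakes and depend only on its random coins and the features of the beams and targets at its past mistakes. LaSO\* is error-driven. Our lower bounds allow the learner unlimited computation and knowledge of all parameters.

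At a mistake the beam holds $b$ nodes $n_1,\dots,n_b$, all ranked ahead of the target $n^*$. The vectors $x_i=(F(n_i)-F(n^*))/R$ satisfy:

- **(E1)** $\|x_i\|\le1$ and $w\cdot x_i\le0$ for all $i$.
- **(E2)** $u\cdot x_i\ge1/\rho$ for all but at most $b'$ indices.

We call an index *good* if $u\cdot x_i\ge 1/\rho$, and we write $\operatorname{avg}$ for the average over $i=1,\dots,b$.

## 3 Earlier Convergence Results

Up to scaling, LaSO\* starts from $w=0$ and adds $\operatorname{avg}x_i$ at each mistake. This raises $u\cdot w$ by at least $\gamma/R$ and $\|w\|^2$ by at most 1. So if $\gamma>0$, it makes at most $(R/\gamma)^2$ mistakes, in whatever order the errors arrive. This is Theorem 1 of [Xu *et al.*, 2007].

Those authors went on to study other margins and the complexity of finding consistent weights [Xu and Fern, 2007; Xu *et al.*, 2009]. To our knowledge, no published result weakens their width condition. The Perceptron bounds of [Huang *et al.*, 2012] for inexact search, and of [Moran *et al.*, 2023] for list prediction, assume a comparator that ranks the target ahead of its competitors. The guarantees of [Negrinho *et al.*, 2018] concern regret in surrogate losses.

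The closest quantitative results come from noisy binary classification with margin $1/\rho$, where one seeks an error rate within a factor $\alpha$ of the best margin error. Polynomial time suffices for $\alpha$ of order $\rho/\sqrt{\log\rho}$ if the classifier need not be linear [Long and Servedio, 2011]. A general time-accuracy trade-off for such classifiers appears in [Birnbaum and Shalev-Shwartz, 2012]. A linear classifier with additional error $\epsilon$ can be found in time $\mathrm{poly}(m)(1/\epsilon)^{\tilde O(\rho^2/\alpha^2)}$ [Diakonikolas *et al.*, 2019].

For small $p$, our exponent has the shape of these trade-offs with $\alpha=1/p$. In our problem, however, every depth of every training problem has its own exceptions, and one linear heuristic must succeed at all of them.

## 4 Learning with Filtered Updates

The LaSO\* update can fail because a few exceptional nodes cancel all the good ones in the average. Figure 1 shows two remedies and a procedure that combines them.

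**Sampling.** The procedure Sample updates on one random beam node and restarts periodically, in the manner of the satisfiability algorithm of [Schöning, 1999]. This is adequate when $p$ is at least a constant. For small $p$, its mistake bound has exponent about $p\rho^2$, while we need $p^2\rho^2$.

**Filtering.** The procedure Filter uses the whole beam, but reduces the weight of nodes that are long in the norm defined by a matrix $A^{-1}$. Each mistake shrinks $A$ along all beam directions, and occasionally $A$ grows along one sampled direction. Directions shared by many nodes are soon sampled and restored. A direction carried mainly by the exceptions has a fair chance of escaping the sample, and then the exceptions lose their influence.

Related uses of second moments appear in outlier removal [Blum *et al.*, 1998] and in second-order and rescaled Perceptrons [Cesa-Bianchi *et al.*, 2005; Dunagan and Vempala, 2008]. Our analysis uses the LogDet divergence [Kulis *et al.*, 2009] as a potential.

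**Combining the Procedures.** LaSO-F shares the search among LaSO\* and copies of the two procedures, so it needs no knowledge of $b'$, $\delta_1$ or $\delta_2$. Copies are created on first use. An update takes $O(bm^2+m^3)$ arithmetic operations.

> **Sample**$(N)$
> - At the start, and after every $N$ of its mistakes: $w\leftarrow0$.
> - On a mistake: draw $j$ uniformly from $\{1,\dots,b\}$ and set $w\leftarrow w+x_j$.
>
> **Filter**$(N,q)$
> - At the start, and after every $N$ of its mistakes: $w\leftarrow0$ and $A\leftarrow I$.
> - On a mistake:
>   1. For each $i$, set $c_i\leftarrow1/\max\{1,(x_i^\top A^{-1}x_i)^{1/2}\}$ and $y_i\leftarrow c_ix_i$.
>   2. Set $w\leftarrow w+\operatorname{avg}y_i$ and $A\leftarrow A-q\operatorname{avg}y_iy_i^\top$.
>   3. With probability $8q$, draw $j$ uniformly and set $A\leftarrow A+\frac14y_jy_j^\top$.
>
> **LaSO-F**
> - The pool contains Sample$(2^k)$ for $k\ge1$ and Filter$(2^k,2^{-l})$ for $10\le l\le k$.
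> - On turns $1,3,5,\dots$, select LaSO\*. On even turns, select a random member of the pool, each with probability proportional to $k^{-3}$.
> - Search with the selected procedure's weights until the next mistake. Pass that mistake to this procedure only, and start the next turn.

Figure 1: The learning algorithm.

## 5 Convergence of LaSO-F

We now show that LaSO-F converges at every width for which the beam margin guarantees a successful heuristic.

**Theorem 1.** *There is an absolute constant $C$ with the following property. On any training set with radius $R$ and beam margin $(b',\delta_1,\delta_2)$, and for any width $b>b'$, LaSO-F stops with probability one, and its expected number of mistakes is at most*

$$C\rho^2\ln^3(2\rho)\,e^{CG}\;=\;C\rho^2\ln^3(2\rho)\left(\frac b{b-b'}\right)^{C\rho^2b'/b}.$$

*If also $b>(1+\delta_2/\delta_1)b'$, then every run makes at most $2(R/\gamma)^2$ mistakes.*

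We analyze Sample and Filter against an arbitrary *source*. This is a rule that sees the procedure's history, including its past random outcomes, and either stops or supplies a tuple satisfying (E1) and (E2). Here $u$ is any fixed vector with $\|u\|\le1$. A *trial* is the period from one reset to the next. It *succeeds* if the source stops before supplying $N$ tuples.

**Lemma 1.** *If $N>\rho^2$, a trial of Sample$(N)$ succeeds with probability at least $(1-p)^{\rho^2}$.*

*Proof.* Let $t=\lfloor\rho^2\rfloor$. With probability at least $(1-p)^t$, every index drawn during the first $t$ mistakes is good. Suppose this happens and a $(t+1)$th mistake occurs. Adding a good vector from that mistake would give weights with $(t+1)/\rho\le u\cdot w\le\|w\|\le\sqrt{t+1}$. This contradicts $t+1>\rho^2$. □

**Lemma 2.** *If $q>0$, $p\le q\le2^{-10}$ and $N\ge2^{12}\rho^2$, a trial of Filter$(N,q)$ succeeds with probability at least $\frac14e^{-1152q^2N}$.*

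*Proof.* Since $y_i^\top A^{-1}y_i\le1$, we have $y_iy_i^\top\preceq A$. The updated matrix is therefore at least $(1-q)A$, so $A$ stays positive definite.

Put $z_i=u\cdot y_i$ and $\theta=1/(8q\sqrt N)$. Call $i$ *large* if $|z_i|>\theta$, and let $f$ be the fraction of large indices at a given mistake. We first study a *censored* trial, in which the addition in line 3 is skipped when $j$ is large. The source sees a skipped addition as the outcome "no addition".

For a quantity $g_i$, let $[g]$ denote the expectation, in the censored trial, of the sum of $\operatorname{avg}g_i$ over all mistakes. Define

$$T=[1]\le N,\qquad Z=[\,|z|\,],\qquad V=[z^2],\qquad K=[\mathbf 1\{|z|>\theta\}].$$

Final values of $w$ and $A$ below are taken before the reset.

*Step 1: bounding $Z$ and $K$.* By (E1), each mistake raises $\|w\|^2$ by at most 1. Since $[z]$ is the expected final value of $u\cdot w$, we get $[z]\le\sqrt N$. By (E2), at most a fraction $q$ of the $z_i$ are negative at each mistake. Applying Cauchy–Schwarz to the negative terms gives

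$$Z\le\sqrt N+2\sqrt{qNV}.\tag{1}$$

The quantity $u^\top Au$ starts at no more than 1 and stays nonnegative. Its conditional expected change at a mistake is

$$-q\operatorname{avg}z_i^2+2q\operatorname{avg}\big(z_i^2\mathbf 1\{|z_i|\le\theta\}\big)\le-q\operatorname{avg}z_i^2+2q\theta\operatorname{avg}|z_i|.$$

Hence $qV\le1+2q\theta Z=1+\zeta/4$, where $\zeta=Z/\sqrt N$. With (1), this gives $\zeta\le1+\sqrt{4+\zeta}$, so $\zeta\le4$. Thus

$$Z\le4\sqrt N,\qquad K\le Z/\theta\le32qN.\tag{2}$$

*Step 2: the weights $c_i$ are not too small.* Let $\Psi(A)=\operatorname{tr}(A-I)-\ln\det A$. This is nonnegative, and $\Psi(I)=0$. Put $v_i=A^{-1/2}y_i$ and $a_i=\|v_i\|^2-\|y_i\|^2$. Then

$$1-2c_i\le a_i\le1.$$

The upper bound holds because $\|v_i\|\le1$. For the lower bound, either $c_i=1$ and $a_i\ge-1$, or $\|v_i\|=1$ and $\|y_i\|^2\le c_i^2\le c_i$.

Let $\xi$ be the indicator that the addition is made. The updated matrix is $A'=A^{1/2}(I+Q)A^{1/2}$, where

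$$Q=\tfrac\xi4v_jv_j^\top-q\operatorname{avg}v_iv_i^\top.$$

The eigenvalues of $Q$ are at least $-q$. Also $\operatorname{tr}Q^2\le\xi/16+q^2$, because the cross term is nonpositive. Using $\ln(1+\lambda)\ge\lambda-\lambda^2$ for $\lambda\ge-1/2$, we obtain

$$\Psi(A')-\Psi(A)\le\operatorname{tr}(A'-A)-\operatorname{tr}Q+\operatorname{tr}Q^2\le q\operatorname{avg}a_i-\tfrac\xi4a_j+\tfrac\xi{16}+q^2.$$

The conditional expectation of $\xi$ is at most $8q$. That of $\xi a_j/4$ is at least $2q(\operatorname{avg}a_i-f)$, since $a_i\le1$. So the conditional expected change in $\Psi$ is at most

$$q\big(-\operatorname{avg}a_i+2f+\tfrac12+q\big)\le q\big(2\operatorname{avg}c_i+2f-\tfrac12+q\big).$$

Summing over mistakes and using $\Psi\ge0$ yields

$$T\le4[c]+4K+2qT.\tag{3}$$

*Step 3: the censored trial is short.* A good index has $z_i\ge c_i/\rho$, and every index has $c_i\le1$. Hence $[c]\le\rho Z+qT$. By (2) and (3),

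$$T\le16\rho\sqrt N+134qN\le N/2.$$

By Markov's inequality, the censored trial reaches $N$ mistakes with probability at most $1/2$. Likewise, the sum of $f$ over its mistakes exceeds $128qN$ with probability at most $1/4$. So with probability at least $1/4$, it succeeds and has $\sum f\le128qN$.

*Step 4: removing the censoring.* Fix a sequence of outcomes in this last event. It produces the same states and tuples in the real and censored trials. Each addition in the sequence has probability $8q/b$ in both. Each outcome "no addition" has probability $1-8q$ in the real trial and $1-8q+8qf$ in the censored one. The ratio of these is at least $e^{-8qf/(1-8q)}\ge e^{-9qf}$.

The real probability of the sequence is therefore at least $e^{-1152q^2N}$ times its censored probability. Summing over sequences proves the lemma. □

*Proof of Theorem 1.* We first choose a member of the pool whose trials succeed with a suitable probability $\sigma$.

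If $p>2^{-10}$, take Sample$(N)$, where $N=2^k$ is the least power of two above $\rho^2$. Lemma 1 allows $\sigma=e^{-2^{10}G}$.

Otherwise, let $N=2^k$ be the least power of two that is at least $2^{12}\rho^2$. Take Filter$(N,q)$ with $q=2^{-l}$, where $l$ is the largest integer in $[10,k]$ with $2^{-l}\ge p$. Then $q\le\max\{2p,1/N\}$, so $q^2N\le2^{15}G+1$, and Lemma 2 applies. In both cases,

$$k=O(\ln2\rho),\qquad N/\sigma\le O(\rho^2)\,e^{O(G)}.\tag{4}$$

Condition on the selections and on the coins of all other procedures. The chosen procedure then faces a source, and each of its trials succeeds with probability at least $\sigma$ given the past. It therefore makes at most $N/\sigma$ mistakes in expectation, and receives at most $N/\sigma+1$ turns in expectation.

The pool has at most $k$ members for each value of $k$, so every even turn selects this procedure with probability at least $1/(2k^3)$. Whether a turn occurs is determined before its selection is drawn. The expected number of even turns is thus at most $2k^3(N/\sigma+1)$. The number of mistakes is at most twice the number of even turns plus one. With (4), this proves the first bound, and hence termination with probability one.

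If $\gamma>0$, the copy of LaSO\* makes at most $(R/\gamma)^2$ mistakes by Section 3. It receives every odd turn, which gives the second bound. □

To compare the guarantees, take $\delta_2=R$, which places no restriction on the exceptions. The original theorem then requires $b>(1+\rho)b'$. For integer $\rho$, its bound at the smallest such width is $b^2\rho^2>b'^2\rho^4$. Theorem 1 gives $O(\rho^2\ln^32\rho)$ there, and also whenever $b\ge\max\{2,\epsilon\rho\}b'$ for a fixed $\epsilon>0$. Its bound stays polynomial in $\rho$ down to widths of order $b'\rho/\sqrt{\ln\rho}$.

**Deterministic Learning.** Randomness can be removed if we give up efficient updates. The argument uses weighted copies that split at mistakes, as in [Littlestone and Warmuth, 1994; Auer and Long, 1999].

**Corollary 1.** *Under the assumptions of Theorem 1, there is a deterministic error-driven learner that, given $\rho$ and $b'$, makes at most $O(\rho^4\ln(2b'+2))\,e^{O(G)}$ mistakes.*

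*Proof.* Take the procedure and the values $N,\sigma$ from (4), with $4\rho$ in place of $\rho$. Say that a tuple *refutes* a vector $v$ if $v\cdot x_i<1/(2\rho)$ for more than $b'$ indices.

Consider a finite weighted collection of vectors of norm at most 2. We claim that for some $w$, every tuple satisfying (E1) refutes at least a fraction $\sigma/N$ of the weight. If not, fix for each $w$ a tuple that refutes less, and feed these tuples to a trial for $N$ mistakes. Together they always refute less than a fraction $\sigma$. Now fix $v$, and modify this rule to stop instead of supplying a tuple that refutes $v$. The modified rule is a source for $u=v/2$ and $4\rho$, so $v$ is refuted with probability at least $\sigma$. Averaging over $v$ gives a contradiction.

The learner starts with the collection $\{0\}$, of weight 1, and always uses a $w$ given by the claim. At a mistake, it replaces each refuted $v$ by the vectors $v+x_i/(2\rho)$ for $b'+1$ of the refuting indices. Each receives a fraction $1/(2b'+2)$ of the weight of $v$, and vectors of norm above 2 are discarded. The total weight is multiplied by at most $1-\sigma/(2N)$.

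At least one of the $b'+1$ indices is good, and the corresponding step lowers $\|v-u\|^2$ by at least $1/(4\rho^2)$. So one line of descent stays within distance 1 of $u$ and splits at most $4\rho^2$ times. The total weight thus never falls below $(2b'+2)^{-4\rho^2}$. This limits the number of mistakes to $8\rho^2(N/\sigma)\ln(2b'+2)$. □

## 6 Lower Bounds

We first show that the exponent $G$ cannot be improved beyond a constant factor.

**Theorem 2.** *Let $b>b'\ge1$, $\rho\ge5$ and $\delta_2\ge\min\{R,12\delta_1/p\}$. For every error-driven learner, there is a training set with radius $R$ and beam margin $(b',\delta_1,\delta_2)$ on which its expected number of mistakes is at least*

$$\max\{\rho^2/3,\ e^{G/1000}/16\}.$$

**One-Step Problems.** From now on, a tuple $(x_1,\dots,x_b)$ denotes a problem whose root has $b+1$ children. The target has feature vector 0 and loses all ties, and the other children have features $x_i$. Weights $w$ err on this problem exactly when $w\cdot x_i\le0$ for all $i$.

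**Trees of Comparators.** Take a complete tree with $h$ levels and leaf set $\Lambda$. We identify each tree node with the set of leaves below it. With one coordinate vector $e_v$ per tree node, define for each leaf $\ell$ the unit vector

$$u_\ell=h^{-1/2}\sum_{v\ni\ell}e_v.$$

These vectors are linearly independent. So for each function $g:\Lambda\to\mathbb R$, there is a unique $\phi(g)$ in their span with $u_\ell\cdot\phi(g)=g(\ell)$ for all $\ell$. The map $\phi$ is linear. If $g=\sum_va_v\mathbf 1_v$, then $\phi(g)$ is the projection of $\sqrt h\sum_va_ve_v$ onto the span, so

$$\|\phi(g)\|\le\sqrt h\,\|a\|.\tag{5}$$

A weight vector $w$ assigns each set $S\subseteq\Lambda$ the *mass* $\omega(S)=w\cdot\phi(\mathbf 1_S)$. Mass is additive but may be negative. A tuple is *valid* for $\ell$ if it satisfies Definition 1 with $u=u_\ell$.

The next lemma adapts the method of approximate fingerprints [Angluin, 1990].

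**Lemma 3.** *Let $\mathcal E$ be a finite list of tuples, each invalid for at most $s$ leaves, and let $\mathcal E_\ell$ be the sublist valid for $\ell$. Fix the coins of an error-driven learner, and suppose it makes $M\le\infty$ mistakes on $\mathcal E$. Then its number of mistakes on $\mathcal E_\ell$, averaged over $\ell$, is at least $\frac12\min\{M,\lfloor|\Lambda|/(2s)\rfloor\}$.*

*Proof.* Let $t$ be this minimum. For at least half of the leaves $\ell$, the tuples causing the first $t$ mistakes on $\mathcal E$ all belong to $\mathcal E_\ell$. Problems that cause no mistake have no effect on the learner. By induction, the run on $\mathcal E_\ell$ therefore has the same first $t$ mistakes. □

*Proof of Theorem 2.* Scale so that $\delta_1=1$ and $R=\rho$.

*The quadratic term.* Let $n=\lfloor\rho^2\rfloor$, draw signs $\varepsilon\in\{\pm1\}^n$ uniformly, and put $u=\varepsilon/\sqrt n$. Problem $j$ consists of $b$ copies of $\sqrt n\,\varepsilon_je_j$. When the learner first reaches problem $j$, its weights are independent of $\varepsilon_j$, so it errs with probability at least $1/2$. Some $\varepsilon$ thus forces $n/2\ge\rho^2/3$ expected mistakes.

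*The exponential term for $p>3/4$.* Use a tree with $h=\lfloor\rho^2/5\rfloor$ levels and arity $d=\lfloor1/(1-p)\rfloor-1$. Put $x_v=\phi(2\cdot\mathbf 1_v-1)$, which has norm at most $\sqrt{5h}\le\rho$ by (5). The list $\mathcal E$ contains:

- the tuple of $b$ copies of $x_{\rm root}$;
- for each internal node $v$, a tuple made of $-x_v$ and the vectors $x_{v'}$ of its $d$ children, each used at least $b-b'$ times;
- for each leaf $\ell$, the tuple of $b$ copies of $-x_\ell$.

The second kind exists because $(d+1)(b-b')\le b$. All inner products with the $u_\ell$ are $\pm1$. The first two kinds are valid for every leaf, since a leaf lies either outside $v$ or below one of its children. The third kind is invalid only for $\ell$.

Every $w$ errs on some tuple. If $w\cdot x_{\rm root}\le0$, it errs on the first. Otherwise, descend through nodes with $w\cdot x_v>0$ for as long as possible. Then $w$ errs on the tuple of the node reached.

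So Lemma 3 applies with $M=\infty$ and $s=1$. Averaging over the coins, some $\mathcal E_\ell$ forces at least $d^{h-1}/8$ expected mistakes. Since $d\ge(1-p)^{-1/2}$ and $h-1\ge\rho^2/10$, this is at least $e^{G/20}/8$.

*The exponential term for $p\le3/4$.* Let $k=\lceil1/p\rceil$, so $2\le k\le2/p$, and let $h=\lfloor(p\rho/18)^2\rfloor$. If $h\le1$, then $G<1296$ and the quadratic term is the larger one. Otherwise use a binary tree with $h$ levels.

A *piece* is a tree node, or a tree node with one descendant's leaves removed. For a piece $S$, put $x_S=\phi(1-6k\mathbf 1_S)$. Its norm is at most $(1+6\sqrt2k)\sqrt h\le9k\sqrt h\le\rho$. Its inner products with the $u_\ell$ are at least $-\min\{\rho,12/p\}\ge-\delta_2$. The list $\mathcal E$ contains:

- the tuple of $b$ copies of $\phi(1)$;
- for every $k$ disjoint pieces, a tuple of their vectors $x_S$, each used at most $b'$ times;
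- for each leaf $\ell$, the tuple of $b$ copies of $x_{\{\ell\}}$.

Again the first two kinds are always valid, and the third is invalid only for $\ell$.

We show that every $w$ errs on some tuple. If $\omega(\Lambda)\le0$, it errs on the first. Otherwise scale $w$ so that $\omega(\Lambda)=6k$. Then $w\cdot x_S\le0$ whenever $\omega(S)\ge1$. We may thus assume that every leaf has mass below 1, and it suffices to find $k$ disjoint pieces of mass at least 1.

Call a node *heavy* if it and all its ancestors have mass at least 1. A *tip* is a heavy node with no heavy child. Tips are disjoint pieces with mass in $[1,2)$, so we may assume that their number $t$ is less than $k$.

The heavy nodes with exactly one heavy child form fewer than $2t$ maximal downward chains. Indeed, each chain ends just above a tip or just above one of the $t-1$ nodes with two heavy children. The non-heavy children of chain nodes have mass below 1, and together with the tips they partition $\Lambda$.

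Going down each chain, collect these children into consecutive groups, closing a group as soon as its mass reaches 1. A closed group is a piece with mass in $[1,2)$, and the remainder of each chain has mass below 1. If there are $r$ closed groups, then $6k<2t+2t+2r$, so $r>k$.

Lemma 3 now gives at least $2^{h-3}\ge2^{(p\rho/18)^2}/16$ expected mistakes on some $\mathcal E_\ell$. As $G\le2p^2\rho^2$, this is at least $e^{G/1000}/16$. □

Under the assumptions of Theorem 2, the bound of Theorem 1 is at most a fixed polynomial in the optimal bound. In particular, for $b'\ge1$ and $\delta_2=R$, an error-driven learner can guarantee $\mathrm{poly}(\rho)$ expected mistakes if and only if $b=\Omega(b'\rho/\sqrt{\ln\rho})$.

**The Threshold.** Theorem 2 leaves open whether a smaller $\delta_2$ could make learning easy somewhat below the LaSO\* threshold. For large $R$, it cannot.

**Theorem 3.** *Fix $b>b'\ge1$, $\delta_1>0$ and $\delta_2\ge0$. There is a $c>0$, depending on these values, such that the following holds for all sufficiently large $R$. For every error-driven learner, some training set with radius $R$ and beam margin $(b',\delta_1,\delta_2)$ forces an expected number of mistakes of at least*

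$$\frac{R^2}{20\gamma^2}\ \text{ if }\gamma>0,\qquad 2^{cR}\ \text{ if }\gamma=0,\qquad 2^{cR^2}\ \text{ if }\gamma<0.$$

The proof needs a more accurate way to divide mass. We use the halving argument behind heavy-path decompositions [Sleator and Tarjan, 1983].

Fix a binary tree with $h$ levels and a tolerance $0\le\eta<1/b$. Let $J=\lceil\log_2(1/\eta)\rceil$ if $\eta>0$, and $J=h$ if $\eta=0$. Call a sequence of sets $S_1,\dots,S_b\subseteq\Lambda$ *admissible* if $\|\phi(\mathbf 1_{S_i})\|\le4\sqrt{hJ}$ for every $i$, and at most $b$ leaves lie in more than $b'$ of the sets.

**Lemma 4.** *If $\omega(\Lambda)=1$, some admissible sequence has $\omega(S_i)\ge p-\eta$ for all $i$.*

*Proof.* Order the children $v_1,v_2$ of each node so that $\omega(v_1)\ge\omega(v_2)$. This also orders the leaves.

For $0\le i<b$, walk down from the root with a budget $r=i/b$. Stop when $r\le\eta$ or a leaf is reached. Otherwise, move to $v_1$ if $r<\omega(v_1)$. If not, subtract $\omega(v_1)$ from $r$ and move to $v_2$. At the current node $v$, we always have $0\le r<\omega(v)$. A subtraction more than halves the budget, since $r-\omega(v_1)<\omega(v_2)\le\omega(v_1)$. So there are at most $J$ subtractions.

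Let $P_i$ be the union of the subtracted nodes, which is an initial segment of the leaves. If the final budget exceeds $\eta$, let $X_i$ consist of the leaf reached, which is the first leaf after $P_i$. Otherwise let $X_i=\emptyset$. Put $P_b=\Lambda$ and $X_b=\emptyset$. Then $P_0=\emptyset$, and for all $i$,

$$\omega(P_i)\le i/b,\qquad\omega(P_i\cup X_i)\ge i/b-\eta,\qquad\|\phi(\mathbf 1_{P_i})\|\le\sqrt{hJ}.\tag{6}$$

While two consecutive walks coincide, their budgets differ by $1/b>\eta$. The later walk thus cannot stop first, and if they separate it takes the second child. Hence $P_i\subseteq P_{i+1}$. For $1\le i\le b$, define

$$S_i=\begin{cases}(P_i\cup X_i)\setminus P_{i-b'}&\text{if }i\ge b',\\ P_i\cup X_i\cup(\Lambda\setminus P_{i+b-b'})&\text{if }i<b'.\end{cases}$$

Each $S_i$ is the union of $X_i$ and $b'$ cyclically consecutive blocks $P_j\setminus P_{j-1}$. So every leaf outside $\bigcup_i X_i$ lies in exactly $b'$ of the sets.

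In the second case, either $P_i=P_{i+b-b'}$ and $S_i=\Lambda$, or the three parts are disjoint. In all cases, (5) and (6) give $\omega(S_i)\ge p-\eta$ and $\|\phi(\mathbf 1_{S_i})\|\le2\sqrt{hJ}+2\sqrt h\le4\sqrt{hJ}$. □

*Proof of Theorem 3.* Let $\Delta=\delta_1+\delta_2$, so that $\gamma=\delta_1-p\Delta$.

*The case $\gamma\le0$.* Take $\eta=\min\{-\gamma/\Delta,1/(2b)\}$. For each admissible sequence, include in $\mathcal E$ the tuple

$$x_i=\phi(\delta_1-\Delta\mathbf 1_{S_i}).$$

The value $u_\ell\cdot x_i$ is $-\delta_2$ if $\ell\in S_i$ and $\delta_1$ otherwise. So each tuple is invalid for at most $b$ leaves.

Every $w$ errs on some tuple. If $\omega(\Lambda)\le0$, use the sequence of empty sets. Otherwise scale so that $\omega(\Lambda)=1$. Lemma 4 then gives a tuple with $w\cdot x_i\le\delta_1-\Delta(p-\eta)=\gamma+\Delta\eta\le0$.

All norms are at most $5\Delta\sqrt{hJ}$. We may therefore take $h=\lfloor R/(5\Delta)\rfloor$ if $\gamma=0$. If $\gamma<0$, then $J$ does not depend on $R$, and we may take $h=\lfloor R^2/(25\Delta^2J)\rfloor$. Lemma 3 gives $\frac12\lfloor2^{h-1}/(2b)\rfloor$ expected mistakes, which proves both bounds.

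*The case $\gamma>0$.* Take $\eta=0$, $h=\lfloor R/(10\Delta)\rfloor$ and $n=\lfloor R^2/(4\gamma^2)\rfloor$. Add $n$ coordinates, draw $\varepsilon\in\{\pm1\}^n$ uniformly, and use the unit comparators $(u_\ell,\varepsilon/\sqrt n)/\sqrt2$. The list $\mathcal E$ has $n$ consecutive blocks. For each admissible sequence, block $j$ contains the tuple

$$x_i=\sqrt2\,\big(\phi(\Delta(p-\mathbf 1_{S_i})),\ \gamma\sqrt n\,\varepsilon_je_j\big).$$

We have $\|x_i\|^2\le2(25\Delta^2h^2+\gamma^2n)\le R^2$. The comparator values are again $-\delta_2$ on $S_i$ and $\delta_1$ off it, so each tuple is invalid for at most $b$ leaves.

Write $w=(w',w'')$. By Lemma 4, or by using empty sets, some admissible sequence makes the contribution of $w'$ to every $w\cdot x_i$ nonpositive. So $w$ errs somewhere in block $j$ whenever $\varepsilon_jw''_j\le0$.

When the run on $\mathcal E$ first enters block $j$, its weights are independent of $\varepsilon_j$. It thus makes a mistake in that block with probability at least $1/2$, and $\mathbb E\min\{M,n\}\ge n/2$. For large $R$ we have $n\le\lfloor2^{h-1}/(2b)\rfloor$. Applying Lemma 3 for each $\varepsilon$ and averaging, some pair $(\ell,\varepsilon)$ forces $n/4$ expected mistakes. This is at least $R^2/(20\gamma^2)$ for large $R$. □

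## 7 Summary and Future Work

We showed that a linear beam-search heuristic can be learned from search errors at every width $b>b'$, with no bound on how strongly the exceptional nodes are preferred. For large $\delta_2$, the expected mistake bound of LaSO-F is optimal among error-driven learners up to a constant factor in the exponent. For fixed widths and margins with $b'\ge1$, and large $R$, it is optimal up to an absolute constant factor above the LaSO\* threshold. It also has the optimal growth $2^{\Theta(R^2)}$ below that threshold.

Several questions remain. Exactly at the threshold, our bounds leave a gap between $2^{\Omega(R)}$ and $2^{O(R^2)}$. The constants in Theorem 1 are very large, and we have not evaluated filtered updates empirically. We do not know whether the deterministic learner of Corollary 1 can be made efficient. Finally, our lower bounds do not cover learners that rank nodes nonlinearly, change weights between mistakes, or inspect the training set offline.

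## References

[Angluin, 1990] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5, 1990.

[Auer and Long, 1999] P. Auer and P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

[Birnbaum and Shalev-Shwartz, 2012] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. In *NIPS*, 2012.

[Blum *et al.*, 1998] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

[Cesa-Bianchi *et al.*, 2005] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 34, 2005.

[Daumé III and Marcu, 2005] H. Daumé III and D. Marcu. Learning as search optimization: Approximate large margin methods for structured prediction. In *ICML*, 2005.

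[Diakonikolas *et al.*, 2019] I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019.

[Dunagan and Vempala, 2008] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114, 2008.

[Huang *et al.*, 2012] L. Huang, S. Fayong, and Y. Guo. Structured Perceptron with inexact search. In *NAACL-HLT*, 2012.

[Kulis *et al.*, 2009] B. Kulis, M. Sustik, and I. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *JMLR*, 10, 2009.

[Littlestone and Warmuth, 1994] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[Long and Servedio, 2011] P. Long and R. Servedio. Learning large-margin halfspaces with more malicious noise. In *NIPS*, 2011.

[Moran *et al.*, 2023] S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

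[Negrinho *et al.*, 2018] R. Negrinho, M. Gormley, and G. Gordon. Learning beam search policies via imitation learning. In *NeurIPS*, 2018.

[Schöning, 1999] U. Schöning. A probabilistic algorithm for k-SAT and constraint satisfaction problems. In *FOCS*, 1999.

[Sleator and Tarjan, 1983] D. Sleator and R. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.

[Xu and Fern, 2007] Y. Xu and A. Fern. On learning linear ranking functions for beam search. In *ICML*, 2007.

[Xu *et al.*, 2007] Y. Xu, A. Fern, and S. Yoon. Discriminative learning of beam-search heuristics for planning. In *IJCAI*, 2007.

[Xu *et al.*, 2009] Y. Xu, A. Fern, and S. Yoon. Learning linear ranking functions for beam search with application to planning. *JMLR*, 10:1571–1610, 2009.
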